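# Characteristic Guidance Beyond the Harmonic Ansatz: Mixing Error and Sampling Accuracy at Large Guidance Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

Zheng and Lan proved that characteristic guidance satisfies the Fokker–Planck (FP) equation under a harmonic ansatz. We show that this ansatz admits only Gaussian data, and we analyze the method without it, assuming exact scores, continuous time and no projection. For positive continuous densities, we compute the mixing error exactly and find all pairs of densities for which it vanishes at every guidance scale $\omega$. We then bound the error of the guided noise predictor uniformly in $\omega$ for two families. The first consists of smooth priors that are strongly log-concave at infinity, with smooth strongly log-concave likelihoods. The second consists of Gaussian mixtures with a common covariance. As $\omega\to\infty$, the total variation error of the SDE sampler tends to zero in the first family, at the sharp rate $\log\omega/\sqrt\omega$. It also tends to zero for isotropic mixtures with means in general position. Classifier-free guidance fails to converge on examples from both families.

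## 1. Introduction

Guidance strengthens the conditioning of a denoising diffusion probabilistic model (DDPM). Its nominal target is
$$\pi_\omega\propto p(\cdot\mid\mathbf c)^{1+\omega}\,p^{-\omega}.$$
Classifier-free guidance (CF) [1] misses this target even for Gaussian data [2].

Characteristic guidance (CH), introduced by Zheng and Lan [3], evaluates the conditional and unconditional networks at two shifted points. Their main theorem says that CH has no *mixing error*, meaning that it solves the FP equation, if the noise predictors are harmonic. They also report good samples on data that violate this ansatz. Their theorem does not cover those experiments, and it leaves open whether a large $\omega$ amplifies a violation.

This paper removes the ansatz. As in their theorem, scores are exact, time is continuous and the projection operator is the identity. We obtain four results.

1. For all positive continuous densities, the mixing error has a closed form (Theorem 5.3). The theorem of [3] is the case of constant posterior covariances.
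2. Among these densities, we give a necessary and sufficient condition for the mixing error to vanish at every scale (Theorem 5.4).
3. CH stays within a distance of the exact guided predictor that does not depend on $\omega$ (Theorem 5.5). This holds for smooth strongly log-concave likelihoods over smooth, possibly multimodal priors that are strongly log-concave at infinity. It also holds for every finite Gaussian mixture with a common covariance.
4. With the SDE sampler, CH becomes exact in total variation as $\omega\to\infty$. For the first family we find the rate and its leading constant (Theorem 5.6). For mixtures we prove convergence when the covariance is isotropic and the means are in general position (Theorem 5.7).

## 2. Related Works

### 2.1 Guidance and Its Corrections

The closest work is [3]. We know of no earlier result showing that CH approaches $\pi_\omega$ at large scale when its mixing error is non-zero.

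The bias of CF is studied in [2, 4], and Jiang and Ma [5] give a path-integral formula for its output under the ODE sampler. Moufad et al. [6] identify the missing term as the gradient of a Rényi divergence. They show that it is small at low noise for fixed $\omega$, and they propose a Gibbs-like iteration. Feynman–Kac correctors [7, 8] reach the target through weighted particle systems. Our results concern one unweighted trajectory and the limit of large $\omega$.

### 2.2 Analytical Tools

We write the DDPM as a stochastic localization process [9, 10]. The Legendre transform we use is the effective action of field theory, and its evolution (A.1) is a form of Wetterich's equation [11]. That correspondence is applied to generative sampling in [12]. Score errors beyond path-space bounds are studied in [13].

For mixtures we borrow three ideas: the geometry of weighted least squares [14], Hessian stability of logistic losses [15], and the maximum-margin limit of regularized minimizers [16].

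## 3. Background

### 3.1 DDPM and the Mixing Error

We write $\nabla^2$ for the Hessian and $\Delta$ for the Laplacian. The noised sample at time $t$ is $x=\alpha X+\sigma Z$, where $X\in\mathbb R^d$ is the data, $Z$ is standard Gaussian, $\alpha=e^{-t/2}$ and $\sigma^2=1-\alpha^2$. The mixing error of a predictor $\epsilon(x,t)$ is its FP residual [3]:
$$e_{\rm mix}=\partial_t\epsilon-\frac12\Big(\nabla(\epsilon\cdot x)+\Delta\epsilon+\frac{\alpha^2}{\sigma^2}\epsilon-\frac1\sigma\nabla|\epsilon|^2\Big).$$

### 3.2 Characteristic Guidance

Throughout, $p_1=p(\cdot\mid\mathbf c)=e^{-V_1}$ and $p_2=p=e^{-V_2}$ are positive continuous probability densities, with exact predictors $\epsilon_1,\epsilon_2$. Put $U=V_1-V_2$, the negative log-likelihood up to a constant. The index $*$ refers to $p_*=\pi_\omega$, whose potential is $V_*=V_1+\omega U$.

CH is defined by
$$\epsilon_{CH}(x,t)=(1+\omega)\epsilon_1(x_1,t)-\omega\epsilon_2(x_2,t),\qquad x_1=x+\omega\xi,\quad x_2=x+(1+\omega)\xi,$$
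where the correction $\xi$ solves
$$\xi=\sigma\big(\epsilon_2(x_2,t)-\epsilon_1(x_1,t)\big).\tag{1}$$
The harmonic ansatz requires $\Delta\epsilon_i=0$.

### 3.3 Denoisers and the Sampler

Set $\theta=\alpha x/\sigma^2$ and $\lambda=\alpha^2/\sigma^2$, so that $\sigma^2=1/(1+\lambda)$. Under $p_i$, the posterior of $X$ is
$$\nu_i^{\theta,\lambda}(dz)=e^{\theta\cdot z-\lambda|z|^2/2-\Lambda_i(\theta,\lambda)}p_i(z)\,dz.$$
Its mean is $m_i=\nabla_\theta\Lambda_i$ and its covariance is $C_i=\nabla_\theta^2\Lambda_i\succ0$. The predictor is $\epsilon_i=(x-\alpha m_i)/\sigma$.

For $\lambda>0$, the function $\Lambda_i$ is real-analytic, and $\Lambda_i-\theta\cdot m$ is strictly convex and coercive in $\theta$ for every $m$. Hence $m_i(\cdot,\lambda)$ has an analytic inverse
$$\theta_i(m,\lambda)=\nabla_m\Phi_i(m,\lambda),$$
where $\Phi_i$ is the Legendre transform of $\Lambda_i$. We write $C_i(m,\lambda)=(\nabla_m^2\Phi_i)^{-1}$ for the covariance of the posterior with mean $m$.

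With a predictor $(x-\alpha m)/\sigma$, the backward SDE of the DDPM becomes [10]
$$d\theta_\lambda=m(\theta_\lambda,\lambda)\,d\lambda+dW_\lambda,\qquad\theta_0=0.\tag{2}$$
The initial value corresponds to starting from pure noise at $T=\infty$. The output is $\lim_{\lambda\to\infty}\theta_\lambda/\lambda$.

## 4. Problem Description

The ansatz confines the theorem of [3] to a finite-dimensional family.

**Proposition 4.1.** *If $\epsilon_i(\cdot,t)$ is harmonic at one time $t>0$, then $p_i$ is Gaussian.*

*Proof.* We have $0=\Delta_\theta m_i=\nabla_\theta\operatorname{tr}C_i$. The entries of $C_i\succ0$ are therefore harmonic and bounded, hence constant. So $\Lambda_i(\cdot,\lambda)$ is quadratic, and $p_ie^{-\lambda|z|^2/2}$ is proportional to a Gaussian density. Since $p_i$ is integrable, it is Gaussian. ∎

For other data we ask two questions:

- What is the mixing error, and when does it vanish?
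- When it does not vanish, how far is CH from $\pi_\omega$ at large $\omega$?

## 5. Methodology

### 5.1 Characteristic Guidance as a Combination of Inverse Denoisers

CF takes a linear combination of the two denoisers. CH takes the same combination of their inverses.

**Lemma 5.1.** *Solutions of (1) correspond one-to-one to solutions $\hat m$ of*
$$\Theta(\hat m,\lambda):=(1+\omega)\theta_1(\hat m,\lambda)-\omega\theta_2(\hat m,\lambda)=\theta,\tag{3}$$
*and $\epsilon_{CH}=(x-\alpha\hat m)/\sigma$.*

*Proof.* The pairs $(x_1,x_2)$ of Section 3.2 are exactly those with $(1+\omega)x_1-\omega x_2=x$, and $\xi=x_2-x_1$. Equation (1) reads $x_1-\sigma\epsilon_1=x_2-\sigma\epsilon_2$. It says that the two posterior means have a common value $\hat m$. Substitution gives both claims. ∎

**Definition 5.2.** A solution is *regular* if
$$\hat C=\big((1+\omega)C_1^{-1}-\omega C_2^{-1}\big)^{-1}$$
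exists at $(\hat m,\lambda)$. CH has *no mixing error at scale $\omega$* if $e_{\rm mix}=0$ at every regular solution.

By (3), a solution lies on a differentiable branch exactly when it is regular. These are therefore the solutions at which $e_{\rm mix}$ is defined.

### 5.2 Theoretical Foundation

**Theorem 5.3 (Exact mixing error).** *At every regular solution,*
$$e_{\rm mix}=\frac{\alpha^3}{2\sigma^5}\,\hat C\,\nabla_mQ,\qquad Q(m,\lambda)=\operatorname{tr}\big(\hat C-(1+\omega)C_1+\omega C_2\big).$$

Under the ansatz, $C_1$ and $C_2$ do not depend on $m$, and we recover the theorem of [3]. The next result identifies the full extent of its conclusion.

**Theorem 5.4 (When the mixing error vanishes).** *The following are equivalent.*

1. *CH has no mixing error at any scale $\omega>0$.*
2. *CH has no mixing error at $2d$ distinct positive scales.*
3. *There is an orthogonal decomposition $\mathbb R^d=F\oplus F^\perp$ such that*
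$$p_1(z)=\mathcal N_1(z_F)\,\varrho(z_\perp),\qquad p_2(z)\propto\mathcal N_2(z_F)\,e^{\ell\cdot z_\perp}\varrho(z_\perp),$$
*where $\mathcal N_1,\mathcal N_2$ are Gaussian densities, $\varrho$ is a density and $\ell\in F^\perp$. Either subspace may be trivial.*

The proofs are in Appendices A and B.

### 5.3 Accuracy at Large Guidance Scale

We now consider two families in which the mixing error is usually non-zero.

**Setting (L): log-concave likelihood.** The potentials $V_1,V_2$ are $C^3$, and their Hessians are $M$-Lipschitz in operator norm. For some $\kappa>0$, $0<a\le1$ and $G\ge0$,
$$\nabla^2U\succeq\kappa I,\qquad\langle\nabla V_2(z)-\nabla V_2(z'),z-z'\rangle\ge a|z-z'|^2-G|z-z'|.$$
The second inequality is what we mean by strong log-concavity at infinity. The prior can be any boundedly supported law convolved with non-degenerate Gaussian noise. Put
$$N=2d+\frac{G^2}{2a},\qquad a_\omega=a+(1+\omega)\kappa.$$

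**Setting (M): Gaussian mixture.** Here $p_1=\mathcal N(\mu_0,\Sigma)$, and $p_2$ is a mixture of $\mathcal N(\mu_k,\Sigma)$, $0\le k\le n$, with positive weights and $n\ge1$.

**Theorem 5.5 (Error uniform in the guidance scale).** *In either setting, (1) has a solution for all $x$, $t>0$ and $\omega\ge0$. There is a constant $B$, independent of $x,t,\omega$, such that every solution satisfies*
$$|\hat m-m_*|\le\frac B{1+\lambda},\qquad\text{equivalently}\qquad|\epsilon_{CH}-\epsilon_*|\le B\alpha\sigma.$$
*In setting (L) one can take $B=2MN^2/(a\kappa)$.*

Uniqueness of the solution is not needed. Fix any Borel choice $\hat m(\theta,\lambda)$, for example the lexicographically smallest solution, and let $\hat\pi_\omega$ be the output law of (2). Appendix D shows that this law is well defined and that $\mathrm{KL}(\hat\pi_\omega\|\pi_\omega)\le B^2/2$ for every $\omega$. At large scale the error is much smaller.

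**Theorem 5.6 (Sharp convergence rate).** *In setting (L),*
$$\mathrm{TV}(\hat\pi_\omega,\pi_\omega)\le\frac{B\sqrt N}{2}\cdot\frac{2+\log(1+a_\omega)}{\sqrt{a_\omega}}.$$
*If $z^\circ$ minimizes $U$ and $H=\nabla^2U(z^\circ)$, then*
$$\lim_{\omega\to\infty}\frac{\sqrt\omega}{\log\omega}\,\mathrm{TV}(\hat\pi_\omega,\pi_\omega)=\frac{|H^{-3/2}\,\Delta\nabla U(z^\circ)|}{2\sqrt{2\pi}}.$$

The vector $\Delta\nabla U$ is the Laplacian of the difference of the two clean scores. Thus the leading error measures the failure of harmonicity at a single point.

For mixtures, we say that the means are in *general position* if two conditions hold for each non-empty $S\subseteq\{1,\dots,n\}$ with $|S|\le d$:

- The vectors $\mu_k-\mu_0$, $k\in S$, are linearly independent.
- The vector $w$ in their span with $(\mu_k-\mu_0)\cdot w=-1$ for all $k\in S$ satisfies this equation for no other $k$.

Lebesgue-almost every choice of means is in general position.

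**Theorem 5.7 (Convergence for mixtures).** *In setting (M), let $\Sigma=\tau I$ and let the means be in general position. Then, as $\omega\to\infty$,*
$$\mathrm{TV}(\hat\pi_\omega,\pi_\omega)=\begin{cases}O(\log\omega/\sqrt\omega),&\mu_0\in\operatorname{conv}(\mu_1,\dots,\mu_n),\\ O(\log\log\omega/\sqrt{\log\omega}),&\text{otherwise.}\end{cases}$$
*The constants depend on the mixture.*

Theorem 5.5 is proved in Appendix C, and Theorems 5.6 and 5.7 in Appendix D.

## 6. Examples

### 6.1 Log-Concave Likelihoods: With and Without the Ansatz

Take $p_1=\mathcal N(0,1)$ and $p_2=\mathcal N(0,2)$, an example from [2]. It lies in setting (L) with $M=0$, so CH is exact. For CF, equation (2) is linear, and its output is Gaussian with variance
$$\int_0^\infty\frac{(\lambda+1/2)^{2\omega}}{(\lambda+1)^{2\omega+2}}\,d\lambda=\frac{2-4^{-\omega}}{2\omega+1}.$$
The target variance is $2/(\omega+2)$. The ratio tends to $1/2$, so the error of CF does not tend to zero.

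For a non-harmonic example, take a Gaussian prior and $U(z)=z^2+z-\sin z+\text{const}$. Then $z^\circ=0$ and $U'''(0)=1$. The limit in Theorem 5.6 is positive, so its rate cannot be improved.

### 6.2 Mixtures: Where the Mixing Error Does Not Vanish

The mixture experiment of [3] has $\Sigma=I$ and mean differences $(2,0)$ and $(1,\sqrt3)$. Here $U$ is not a quadratic polynomial, so condition 3 of Theorem 5.4 fails. CH therefore has a mixing error at all but at most three positive scales. The means are in general position, so its sampling error nevertheless tends to zero.

On mixtures, CF can have the opposite behavior.

**Proposition 6.1.** *Let $p_1=\mathcal N(0,1)$ and $p_2=\frac12\mathcal N(0,1)+\frac12\mathcal N(-1,1)$. As $\omega\to\infty$, the total variation error of (2) tends to $0$ for CH and to $1$ for CF.*

The proof is in Appendix E.

## 7. Discussion

The mixing error and the sampling error can behave very differently. Identity (D.1) below shows why: a denoiser error affects the output only in proportion to the posterior standard deviation.

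In setting (L), this deviation is $O((\omega+\lambda)^{-1/2})$, while the denoiser error is $O((1+\lambda)^{-1})$ at every scale. Integrating their product gives $\log\omega/\sqrt\omega$. A Girsanov bound on whole trajectories ignores the first factor and gives only a constant.

## 8. Conclusion

We replaced the harmonic ansatz with an exact formula for the mixing error and a characterization of when it vanishes at all scales. In settings (L) and (M), the error of CH is bounded uniformly in $\omega$. In setting (L), and for isotropic mixtures in general position, the SDE sampler is asymptotically exact.

## 9. Limitation

**Idealization.** We do not treat learned scores, discretization, non-trivial projections or the cost of solving (1). The convergence theorems do not cover ODE samplers.

**Scope.** Setting (L) makes the target log-concave for large $\omega$. We do not claim that the rates for mixtures are sharp. We also leave open whether a single scale suffices in Theorem 5.4.

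## Appendix A. Deriving the Mixing Error

**Change of variables.** Put $\gamma=\alpha/\sigma^2$. Then
$$\theta=\gamma x,\qquad\gamma^2=\lambda(1+\lambda),\qquad\dot\lambda=-\gamma^2,\qquad\dot\gamma=-(\lambda+\tfrac12)\gamma.$$
Let $m(\theta,\lambda)$ be smooth with symmetric Jacobian $\nabla m$. Its score is $s=-\epsilon/\sigma=\gamma m-(1+\lambda)x$. Writing $A=\gamma^2x-(\lambda+\frac12)(\gamma m+\gamma^2(\nabla m)x)$, the chain rule gives
$$\partial_ts=A-\gamma^3\partial_\lambda m,$$
$$\tfrac12\big(\nabla_x(s\cdot x)+\Delta_xs+\nabla_x|s|^2\big)=A+\gamma^3\big((\nabla m)m+\tfrac12\Delta_\theta m\big).$$
The mixing error is $-\sigma$ times the first line minus the second. Hence
$$e_{\rm mix}=\sigma\gamma^3\,\mathcal Gm,\qquad\mathcal G=\partial_\lambda+m\cdot\nabla_\theta+\tfrac12\Delta_\theta.$$

**Legendre transform.** Differentiation under the integral gives
$$\partial_\lambda\Phi_i=-\partial_\lambda\Lambda_i=\tfrac12\big(|m|^2+\operatorname{tr}C_i\big).\tag{A.1}$$
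On a regular branch define
$$\hat\Lambda(\theta,\lambda)=\theta\cdot\hat m-(1+\omega)\Phi_1(\hat m,\lambda)+\omega\Phi_2(\hat m,\lambda).$$
By (3), the right side is stationary in $\hat m$. Thus $\nabla\hat\Lambda=\hat m$ and $\nabla^2\hat\Lambda=\hat C$, and (A.1) gives
$$\partial_\lambda\hat\Lambda+\tfrac12|\nabla\hat\Lambda|^2+\tfrac12\Delta\hat\Lambda=\tfrac12Q(\hat m,\lambda).$$
Taking the gradient in $\theta$ yields $\mathcal G\hat m=\frac12\hat C\nabla_mQ$. This proves Theorem 5.3. ∎

For $m=m_1$, the same computation gives $\mathcal Gm_1=0$. One more derivative gives
$$\mathcal GC_1=-C_1^2.\tag{A.2}$$

## Appendix B. Characterizing Zero Mixing Error

Under condition 3, both covariances are block diagonal. Their $F$-blocks do not depend on $m$, and their $F^\perp$-blocks agree at equal means. So $\nabla_mQ=0$, which gives condition 1. Condition 1 implies condition 2. We now assume condition 2 and prove condition 3.

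**Step 1: $\lambda C_i(m,\lambda)\to I$ as $\lambda\to\infty$, for fixed $m$.** Take $\theta=\lambda m+\sqrt\lambda h$ with $|h|\le1$. The posterior density of $y=\sqrt\lambda(X-m)$ is proportional to
$$p_i(m+y/\sqrt\lambda)\,e^{h\cdot y-|y|^2/2}.$$
Its mean and covariance tend to $h$ and $I$, uniformly in $h$. Indeed, dominated convergence applies on $|y|\le\sqrt\lambda$. The complement contributes at most
$$\lambda^{d/2}\sup_{|y|\ge\sqrt\lambda}(1+|y|^2)e^{|y|-|y|^2/2}\to0$$
to the unnormalized moments of order up to two.

The mean of $y$ is the gradient of a strictly convex function of $h$. For large $\lambda$ it points outward on $|h|=1$, so its zero lies in the unit ball. This proves the claim. In particular, regular points exist at every scale.

**Step 2: $Q$ does not depend on $m$ at any scale.** Put $J=C_1^{-1}-C_2^{-1}$ and $D=\det(C_1^{-1}+\omega J)$. Consider
$$D(m,\lambda)D(m',\lambda)\big(Q(m,\lambda)-Q(m',\lambda)\big).$$
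This is analytic in $(m,m',\lambda)$ and polynomial in $\omega$, of degree at most $2d+1$.

Every $m$ solves (3) for some $\theta$. So at each of the $2d$ given scales, Theorem 5.3 makes the expression vanish on a non-empty open set, hence everywhere. It also vanishes at $\omega=0$ and $\omega=-1$, where $Q=0$. With $2d+2$ roots, it is identically zero. Thus the rational function $\omega\mapsto Q$ does not depend on $m$.

**Step 3: $J$ is constant.** Let $(\beta_j,y_j)$ be orthonormal eigenpairs of $C_1^{1/2}JC_1^{1/2}$. Then
$$Q=\sum_j\frac{y_j^\top C_1y_j}{1+\omega\beta_j}-\operatorname{tr}C_1+\omega(\operatorname{tr}C_2-\operatorname{tr}C_1).$$
The numerators are positive, so the poles determine the set of non-zero $\beta_j$. By continuity in $m$, the spectrum of $C_1J$, with multiplicities, does not depend on $m$.

The slope at infinity, $\operatorname{tr}C_2-\operatorname{tr}C_1$, does not depend on $m$ either. By (A.1), $J=\nabla_m^2(\Phi_1-\Phi_2)$ is then independent of $\lambda$.

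Step 1 gives $\lambda C_1J\to J$, so the spectrum of $J(m)$ is constant. A Hessian with constant trace has harmonic entries. These entries are bounded, so $J$ is constant by Liouville's theorem.

**Step 4: for $v\in E=\operatorname{range}J$, the vector $C_1v$ does not depend on $\theta$.** Assume $E\ne\{0\}$, fix $\lambda$, and write $\theta=(y,\zeta)\in E\oplus E^\perp$. The product of the non-zero eigenvalues of $C_1J$ is $\det(J|_E)\det\nabla_y^2\Lambda_1$. Hence $\det\nabla_y^2\Lambda_1$ is constant.

The Jörgens–Calabi–Pogorelov theorem [17] states that a smooth convex function on a whole Euclidean space with constant positive Hessian determinant is quadratic. Therefore
$$\Lambda_1=q(y,\zeta)+b(\zeta)\cdot y+c(\zeta),$$
where $q(\cdot,\zeta)$ is a quadratic form.

The function $q=\lim_{r\to\infty}r^{-2}\Lambda_1(ry,\zeta)$ is jointly convex and vanishes at $y=0$. For $0<\delta<1$ and any $\zeta,\zeta'$, the point $((1-\delta)y,\zeta')$ is a convex combination of $(y,\zeta)$ and a point $(0,\zeta'')$. Hence
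$$q((1-\delta)y,\zeta')\le(1-\delta)q(y,\zeta).$$
Letting $\delta\to0$ shows that $q$ does not depend on $\zeta$.

It follows that $b(\zeta)\cdot y+c(\zeta)$ is convex in $\zeta$ for every $y$. Scaling $y$ to infinity in both directions shows that $b$ is affine. This proves the claim.

**Step 5: splitting.** For $v\in E$, let $v_k=C_1^kv$. We show by induction that $v_k$ depends only on $\lambda$ and that $v_k'=-kv_{k+1}$. The vectors $v_0,v_1$ depend only on $\lambda$, and $v_0'=0$. Suppose that $v_{k-1},v_k$ depend only on $\lambda$ and that $v_{k-1}'=-(k-1)v_k$. Applying (A.2) to $v_k=C_1v_{k-1}$ gives
$$v_k'=-C_1^2v_{k-1}+C_1v_{k-1}'=-kv_{k+1}.$$
So $v_{k+1}$ also depends only on $\lambda$.

Fix $\lambda=1$, and let $F\supseteq E$ be the span of all these vectors. The symmetric matrix $C_1$ preserves $F$ and acts on it independently of $\theta$. Thus $\Lambda_1$ is a quadratic on $F$ plus a function $\Lambda^\perp(\theta_\perp)$.

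The difference $\Phi_1-\Phi_2$ is a quadratic on $F$ plus an affine function. Consequently $\Lambda_2$ is a quadratic on $F$ plus $\Lambda^\perp(\theta_\perp+\ell)$, for some $\ell$. By uniqueness of Laplace transforms, the functions $p_ie^{-|z|^2/2}$ factor as in condition 3. Multiplication by $e^{|z|^2/2}$ preserves this factorization, and integrability keeps the factors on $F$ Gaussian. This proves Theorem 5.4. ∎

## Appendix C. Bounding the Denoiser Error

All posteriors below have Gaussian tails, which justifies integration by parts. In this and the next appendix we use the Brascamp–Lieb inequality [18]: under a density proportional to $e^{-\Psi}$ with $\nabla^2\Psi\succ0$,
$$\operatorname{Var}f\le\mathbb E\big[\nabla f^\top(\nabla^2\Psi)^{-1}\nabla f\big].$$

### C.1 Log-Concave Likelihood

Let $X,X'$ be independent draws from a posterior of $p_1$ or $p_2$, with potential $\Psi$. Integration by parts and (L) give
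$$2d=\mathbb E\langle\nabla\Psi(X)-\nabla\Psi(X'),X-X'\rangle\ge2(\lambda+a)\operatorname{tr}C_i-G\sqrt{2\operatorname{tr}C_i}.$$
Since $V_*=V_2+(1+\omega)U$, the same holds for $p_*$ with $a_\omega$ in place of $a$. Young's inequality gives
$$\operatorname{tr}C_1,\ \operatorname{tr}C_2\le\frac N{\lambda+a},\qquad\operatorname{tr}C_*\le\frac N{\lambda+a_\omega}.\tag{C.1}$$

For the posterior with mean $m$, the identity $\mathbb E\nabla\Psi=0$ reads
$$\theta_i(m)=\lambda m+\nabla V_i(m)+r_i(m),\qquad r_i(m)=\mathbb E\nabla V_i(X)-\nabla V_i(m).\tag{C.2}$$
Taylor's formula gives $|r_i|\le\frac M2\operatorname{tr}C_i$ for $i=1,2$, and $|r_*|\le\frac{(1+2\omega)M}2\operatorname{tr}C_*$. In $\Theta-\theta_*$ only these remainders survive, so
$$|\Theta(m)-\theta_*(m)|\le\frac{(1+2\omega)MN}{\lambda+a}.$$

Equation (3) is equivalent to $m=m_*\big(\theta+\theta_*(m)-\Theta(m)\big)$. By (C.1), $m_*$ is $N/(\lambda+a_\omega)$-Lipschitz. The right side is therefore a continuous map into the ball about $m_*(\theta)$ of radius
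$$\frac{(1+2\omega)MN^2}{(\lambda+a)(\lambda+a_\omega)}\le\frac{2MN^2}{a\kappa(1+\lambda)}.$$
Brouwer's theorem gives a solution, and every solution lies in this ball.

### C.2 Gaussian Mixture

Translating the data by $\mu$ replaces $(\theta,m)$ by $(\theta+\lambda\mu,m+\mu)$ and preserves (2) and (3). We may thus take $\mu_0=0$. Up to a constant,
$$U(z)=\log\sum_{k=0}^ne^{u_k\cdot z+b_k},\qquad u_k=\Sigma^{-1}\mu_k,\quad b_0=0.$$
Let $q_k(z)=e^{u_k\cdot z+b_k-U(z)}$ and $R=(\Sigma^{-1}+\lambda I)^{-1}$. The symbol $\lesssim$ hides constants that depend only on the mixture. In particular, $\|R\|\lesssim(1+\lambda)^{-1}$.

**The CH equation.** We have $\theta_1(m)=R^{-1}m$. The posterior of $p_2$ is a mixture of the laws $\mathcal N(R(\theta_2+u_k),R)$, with weights
$$\hat q_k\propto\exp\big(b_k+u_k^\top R\theta_2+\tfrac12u_k^\top Ru_k\big).$$
Its mean is $m=R(\theta_2+\bar u)$, where $\bar u=\sum_k\hat q_ku_k$. So (3) becomes
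$$\theta=R^{-1}\hat m+\omega\sum_k\hat q_ku_k,\qquad\hat q_k\propto e^{u_k\cdot\hat m+b_k+\delta_k},\tag{C.3}$$
where $\delta_k=u_k^\top R(\frac12u_k-\bar u)$ satisfies $|\delta_k|\lesssim(1+\lambda)^{-1}$. Since $\bar u$ is bounded and continuous in $m$, Brouwer's theorem gives a solution.

**From CH to the posterior mode.** Fix a solution and freeze its values $\delta_k$. For $s\in[0,1]$, let $z(s)$ minimize the strongly convex function
$$\Psi_s(z)=\tfrac12z^\top R^{-1}z-\theta\cdot z+\omega\log\sum_ke^{u_k\cdot z+b_k+s\delta_k}.$$
Then $z(1)=\hat m$, and $z(0)$ is the mode of $\nu_*^{\theta,\lambda}$. Let $q_k^s$ be the normalized terms of the sum at $z(s)$. Implicit differentiation gives
$$\Big(R^{-1}+\omega\sum_{j<k}q^s_jq^s_k(u_j-u_k)(u_j-u_k)^\top\Big)z'=\omega\sum_{j<k}q^s_jq^s_k(u_j-u_k)(\delta_k-\delta_j).$$
These are the normal equations of a weighted least-squares problem for the system
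$$(u_j-u_k)\cdot z'=\delta_k-\delta_j\quad(j<k),\qquad v_l\cdot z'=0\quad(1\le l\le d),$$
where $(v_l)$ is a fixed orthonormal eigenbasis of $\Sigma$.

By Cramer's rule and the Cauchy–Binet formula, a full-rank weighted least-squares solution is a convex combination of the solutions of the non-singular $d\times d$ subsystems [14]. There are finitely many such subsystems, and their matrices depend only on the mixture. Hence $|z'|\lesssim\max_k|\delta_k|$, whatever the weights. This gives
$$|\hat m-z(0)|\lesssim(1+\lambda)^{-1}.$$

**From the mode to the mean.** Put $\rho=2\max_{j,k}|u_j-u_k|$. We have $q_k(z+h)\le e^{\rho|h|/2}q_k(z)$, and therefore
$$\nabla^2\Psi_0(z+h)\preceq e^{\rho|h|}\nabla^2\Psi_0(z).\tag{C.4}$$
Let $\phi(h)=\Psi_0(z(0)+h)-\Psi_0(z(0))$. By Taylor's formula and (C.4), the values $\phi(h)$ and $\phi(-h)$ differ by a factor of at most $e^{2\rho|h|}$. Treating $2\rho|h|\le1$ and $2\rho|h|>1$ separately, we obtain
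$$\Big|\tanh\frac{\phi(-h)-\phi(h)}2\Big|\le2\rho|h|\,(1+\phi(h)).$$

Let $h$ have density proportional to $e^{-\phi}$. Symmetrization and the bound $|h|^2\le2\|R\|\phi(h)$ give
$$|m_*-z(0)|=\Big|\mathbb E\Big[h\tanh\frac{\phi(-h)-\phi(h)}2\Big]\Big|\le4\rho\|R\|\,\mathbb E[\phi+\phi^2].$$
Convexity gives $\phi\le h\cdot\nabla\phi$. Integrating by parts,
$$\mathbb E\phi\le d,\qquad\mathbb E\phi^2\le\mathbb E[\phi\,h\cdot\nabla\phi]=d\,\mathbb E\phi+d\le d^2+d.$$
Thus $|m_*-z(0)|\lesssim(1+\lambda)^{-1}$. This completes the proof of Theorem 5.5. ∎

## Appendix D. From Denoiser Error to Sampling Error

### D.1 An Identity for the Output Law

Under a measure $\mathbb P$, let $\theta_\lambda=\lambda X+W_\lambda$, with $X\sim\pi_\omega$ independent of $W$. Given the path up to $\lambda$, the law of $X$ is $\nu_*^{\theta_\lambda,\lambda}$. Moreover, $d\theta_\lambda=m_*\,d\lambda+d\widetilde W_\lambda$, where $\widetilde W$ is a Brownian motion in the filtration of $\theta$ [10].

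Put $\eta_\lambda=(\hat m-m_*)(\theta_\lambda,\lambda)$. By Theorem 5.5, $\int_0^\infty|\eta_\lambda|^2d\lambda\le B^2$. So the stochastic exponential $\mathcal Z$ of $\int\eta\cdot d\widetilde W$ is a martingale with $\mathbb E\mathcal Z_\infty^2\le e^{B^2}$.

By Girsanov's theorem, $\theta$ solves (2) with drift $\hat m$ under $\hat{\mathbb P}=\mathcal Z_\infty\mathbb P$. Reversing the change of measure gives uniqueness in law, because $m_*$ is Lipschitz in both settings. Thus $\hat\pi_\omega$ is the law of $X=\lim\theta_\lambda/\lambda$ under $\hat{\mathbb P}$, and $\mathrm{KL}(\hat\pi_\omega\|\pi_\omega)\le B^2/2$.

For measurable $f$ with values in $[0,1]$, let $\chi_\lambda^f=\operatorname{Cov}_{\nu_*^{\theta_\lambda,\lambda}}(f(X),X)$. This is the $\theta$-gradient of $\nu_*^{\theta,\lambda}(f)$. By Itô's formula, the bounded martingale $\nu_*^{\theta_\lambda,\lambda}(f)$ has differential $\chi^f_\lambda\cdot d\widetilde W_\lambda$, and it converges to $f(X)$. Taking its covariation with $\mathcal Z$ gives
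$$\hat\pi_\omega(f)-\pi_\omega(f)=\int_0^\infty\hat{\mathbb E}\big[\eta_\lambda\cdot\chi_\lambda^f\big]\,d\lambda.\tag{D.1}$$
The total variation distance is the supremum of the left side over $f$.

### D.2 Proof of Theorem 5.6

By Cauchy–Schwarz and (C.1),
$$|\eta_\lambda\cdot\chi_\lambda^f|\le\frac{B}{2(1+\lambda)}\sqrt{\frac N{\lambda+a_\omega}}.\tag{D.2}$$
Splitting the integral at $\lambda=a_\omega$ proves the upper bound.

For the limit, translate so that $z^\circ=0$. Put $g=\Delta\nabla U(0)$, and let $Y\sim\mathcal N(0,H^{-1})$. By (D.2), the values of $\lambda$ outside $I_\omega=[\log\omega,\ \omega/\log\omega]$ contribute $O(\log\log\omega/\sqrt\omega)$ to (D.1).

**The covariance.** Take deterministic sequences with $\omega\to\infty$, $\lambda=o(\omega)$ and $\theta=o(\sqrt\omega)$. Under $\nu_*^{\theta,\lambda}$, the density of $y=\sqrt\omega X$ is proportional to
$$p_1(y/\sqrt\omega)\exp\Big(\frac{\theta\cdot y}{\sqrt\omega}-\frac{\lambda|y|^2}{2\omega}-\omega\big[U(y/\sqrt\omega)-U(0)\big]\Big).$$
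This tends pointwise to $p_1(0)e^{-y^\top Hy/2}$. Since $p_1$ is bounded, it is eventually dominated by a multiple of $e^{|y|-\kappa|y|^2/2}$. Hence $m_*\to0$ and, uniformly in $f$,
$$\sqrt\omega\,\chi^f=\mathbb E[f(Y/\sqrt\omega)\,Y]+o(1).\tag{D.3}$$

**The denoiser error.** Suppose also that $\lambda\to\infty$. Then $\hat m\to0$ by Theorem 5.5. We claim that
$$\lambda r_i(\hat m)\to\tfrac12\Delta\nabla V_i(0),\qquad i=1,2.\tag{D.4}$$
Applying (L) on segments of unit length gives $\nabla^2V_i\succeq-(G+M)I$. For the posterior of $p_i$ with mean $\hat m$, Brascamp–Lieb applied to $|X-\hat m|^2$ and (C.1) then give $\mathbb E|X-\hat m|^4=O(\lambda^{-2})$. Integration by parts gives
$$I=\lambda C_i+\mathbb E\big[(X-\hat m)(\nabla V_i(X)-\nabla V_i(\hat m))^\top\big]=\lambda C_i+O(\lambda^{-1}).$$
Since $\nabla^3V_i$ is bounded and continuous, Taylor's formula and the fourth-moment bound yield
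$$r_i(\hat m)=\tfrac12\sum_{j,k}(C_i)_{jk}\,\partial_j\partial_k\nabla V_i(0)+o(\lambda^{-1}).$$
This proves (D.4).

Substituting (C.2) into $\Theta(\hat m)=\theta_*(m_*)$ gives
$$\lambda\eta+\nabla V_*(\hat m)-\nabla V_*(m_*)=r_*(m_*)-(1+\omega)r_1(\hat m)+\omega r_2(\hat m).$$
The left side is $\omega(H+o(1))\eta$. By (C.1), $r_*=O(1)=o(\omega/\lambda)$. Therefore
$$\lambda\eta\to-\tfrac12H^{-1}g.\tag{D.5}$$

**Integration.** The case $\theta=0$, $\lambda=0$ of the density limit shows that $\sqrt\omega X$ is tight under $\mathbb P$. So $\theta_\lambda/\sqrt\omega\to0$ in probability, uniformly for $\lambda\in I_\omega$. The same holds under $\hat{\mathbb P}$, because $\mathbb E\mathcal Z_\infty^2\le e^{B^2}$.

By (D.2), the quantity $\lambda\sqrt\omega\,\eta_\lambda\cdot\chi_\lambda^f$ is uniformly bounded. Hence (D.3) and (D.5) give
$$\lambda\sqrt\omega\,\hat{\mathbb E}[\eta_\lambda\cdot\chi_\lambda^f]=-\tfrac12\mathbb E\big[f(Y/\sqrt\omega)\,g^\top H^{-1}Y\big]+o(1),$$
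uniformly in $f$ and $\lambda\in I_\omega$. The main term does not depend on $\lambda$, and its supremum over $f$ is $|H^{-3/2}g|/(2\sqrt{2\pi})$. Since $\int_{I_\omega}d\lambda/\lambda\sim\log\omega$, the theorem follows. ∎

### D.3 Proof of Theorem 5.7

We use the notation of Appendix C.2, and we take $\omega$ large. Let $z_\omega$ be the mode of $\pi_\omega$, and put $\beta_k=\omega q_k(z_\omega)$. Then
$$z_\omega=-\tau\sum_k\beta_ku_k,\qquad H_\omega:=\nabla^2V_*(z_\omega)\succeq\tau^{-1}I+q_0(z_\omega)\sum_{k\ge1}\beta_ku_ku_k^\top.\tag{D.6}$$

Put $K=\omega$ in the first case of the theorem and $K=\log\omega$ in the second. We claim that there are $c>0$ and $S\subseteq\{1,\dots,n\}$ such that
$$H_\omega\succeq\tau^{-1}I+cK\,\Pi,\qquad\beta_k\le\omega^{-c}\quad(k\notin S,\ k\ge1),\tag{D.7}$$
where $\Pi$ is the orthogonal projection onto $\operatorname{span}\{u_k:k\in S\}$.

**First case.** By Carathéodory's theorem, $0$ is a positive convex combination of affinely independent vectors among $u_1,\dots,u_n$. General position forces there to be $d+1$ of them, so $0$ is interior to the convex hull. Thus $U$ is coercive with positive definite Hessian, and $z_\omega$ tends to its minimizer. This gives (D.7) with $S=\{1,\dots,n\}$.

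**Second case.** By separation, the set $\{w:u_k\cdot w\le-1\text{ for all }k\ge1\}$ is non-empty. Let $w$ be its point of least norm. The optimality conditions and Carathéodory's theorem for cones give
$$w=-\sum_{k\in S}\beta_k^\circ u_k,\qquad\beta_k^\circ>0,$$
where the $u_k$, $k\in S$, are linearly independent and satisfy $u_k\cdot w=-1$. By general position, $u_k\cdot w<-1$ for all other $k\ge1$.

Since $U>0$ and
$$\frac{|z_\omega|^2}{2\tau}+\omega U(z_\omega)\le\frac{K^2|w|^2}{2\tau}+\omega U(Kw)=\frac{K^2|w|^2}{2\tau}+O(1),$$
we have $|z_\omega|/K\le|w|+o(1)$ and $U(z_\omega)=O(K^2/\omega)$. The latter gives $q_0(z_\omega)\to1$ and $u_k\cdot z_\omega/K\le-1+o(1)$. By uniqueness of the point of least norm, $z_\omega/K\to w$.

For $k\ge1$ outside $S$, it follows that $\beta_k\le\omega^{1+u_k\cdot w+o(1)}$, and the exponent is eventually negative. For $k\in S$, linear independence and (D.6) then give $\beta_k/K\to\beta_k^\circ/\tau$. This proves (D.7).

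**Directions in the range of $\Pi$.** The function $V_*(z)-|z-z_\omega|^2/(2\tau)$ is non-decreasing along rays from $z_\omega$. So under $\pi_\omega$, the distance $|X-z_\omega|$ is stochastically dominated by the norm of an $\mathcal N(0,\tau I)$ vector. In particular,
$$\mathbb Ee^{2\rho|X-z_\omega|}\lesssim1.\tag{D.8}$$
Brascamp–Lieb and (C.4) at $\lambda=0$ give $\operatorname{Cov}X\preceq\mathbb E[e^{\rho|X-z_\omega|}]\,H_\omega^{-1}$. Brascamp–Lieb also gives $C_*\preceq R$. By the law of total variance and (D.7),
$$\mathbb E\operatorname{tr}(\Pi C_*)\lesssim\min\{K^{-1},(1+\lambda)^{-1}\}.$$

**The remaining directions.** Integration by parts gives $\theta=R^{-1}m_*+\omega\sum_k\nu_*^{\theta,\lambda}(q_k)\,u_k$. Subtract (C.3). Since $R$ is a multiple of $I$,
$$(I-\Pi)\eta=\omega R\sum_{k\notin S,\ k\ge1}\big(\nu_*^{\theta,\lambda}(q_k)-\hat q_k\big)(I-\Pi)u_k.$$
By (C.3) and Theorem 5.5, $\hat q_k\lesssim q_k(\hat m)\lesssim q_k(m_*)$. Also $\omega q_k(z)\le\beta_ke^{\rho|z-z_\omega|}$. Conditional Jensen, (D.7) and (D.8) therefore give
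$$\|(I-\Pi)\eta_\lambda\|_{L^2(\mathbb P)}\lesssim\frac{\omega^{-c}}{1+\lambda}.$$

**Conclusion.** We have
$$|\eta\cdot\chi^f|\le|\eta|\sqrt{\operatorname{tr}(\Pi C_*)}+|(I-\Pi)\eta|\sqrt{\operatorname{tr}C_*}.$$
By Cauchy–Schwarz, an expectation under $\hat{\mathbb P}$ is at most $e^{B^2/2}$ times the $L^2(\mathbb P)$ norm. So (D.1) gives
$$\mathrm{TV}(\hat\pi_\omega,\pi_\omega)\lesssim\int_0^\infty\frac{\min\{K^{-1/2},(1+\lambda)^{-1/2}\}+\omega^{-c}(1+\lambda)^{-1/2}}{1+\lambda}\,d\lambda\lesssim\frac{\log K}{\sqrt K}+\omega^{-c}.$$
In the first case $\Pi=I$, and the term $\omega^{-c}$ is absent. In the second case that term is negligible. ∎

## Appendix E. Classifier-Free Guidance on a Mixture

We prove Proposition 6.1. The claim for CH follows from Theorem 5.7.

For CF, put $\zeta=\theta/(1+\lambda)$ and $v=\lambda/(1+\lambda)$. The posterior weight of the component $\mathcal N(-1,1)$ is $(1+e^{\zeta+v/2})^{-1}$. With the CF denoiser $(1+\omega)m_1-\omega m_2$, equation (2) becomes
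$$d\zeta_v=\frac{\omega\,dv}{1+e^{\zeta_v+v/2}}+dW_v,\qquad\zeta_0=0,$$
for a Brownian motion $W$ in the time $v$. The output is $\zeta_1$.

Let $Y_v=\zeta_v-W_v\ge0$ and $\overline W=\max_{v\le1}|W_v|$. Then $(e^{Y})'\ge\frac\omega3e^{-\overline W}$, so
$$\zeta_1\ge\log(\omega/3)-2\overline W.$$

The mode of $\pi_\omega$ solves $z_\omega(1+e^{z_\omega+1/2})=\omega$. Hence $z_\omega\to\infty$ and $\log\omega-z_\omega\ge\log z_\omega\to\infty$. By (D.8), $X-z_\omega$ is tight under $\pi_\omega$. The half-line above $(z_\omega+\log\omega)/2$ therefore has probability tending to $1$ under CF and to $0$ under $\pi_\omega$. ∎
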